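# Completeness of the Encoding of Predicate Subtyping in the λΠ-calculus Modulo Theory, with Tight Bounds on Proof Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Hondet and Blanqui encoded PVS-Cert, a higher-order logic with predicate subtypes and proof irrelevant pairs, in the λΠ-calculus modulo theory. They proved that the encoding preserves typing and left its completeness open. We prove completeness, both for their equational theory and for their rewrite system, provided that the protected symbol of the latter does not occur in the proof term. We also determine the cost of translating proofs back. For each fixed $d\ge1$, a proof of size $n$ that uses framework functions of order at most $d$ yields a PVS-Cert proof whose depth is bounded by a stack of $d-1$ exponentials in $O(n)$. A matching lower bound holds for *all* PVS-Cert proofs of a suitable family of propositions. The encoding therefore proves no new PVS-Cert proposition, but shortens some proofs non-elementarily.

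## 1 Introduction

Logical frameworks let one proof checker serve many logics. Each logic is encoded in the framework, and its proofs are checked through the encoding. This requires two properties. *Correctness* says that valid proofs are accepted. *Completeness*, or conservativity, says that a statement with an accepted proof is a theorem of the original logic.

The proof assistant PVS is built around predicate subtyping, which forms the type of the elements that satisfy a given predicate. Gilbert [9] isolated this feature in the calculus PVS-Cert. Hondet and Blanqui [11] encoded PVS-Cert in the λΠ-calculus modulo theory, $\lambda\Pi/{\equiv}$, and gave a version $\lambda\Pi/R$ based on rewriting for the checker Dedukti. Their main theorem is correctness, and they ask whether completeness holds.

There are two obstacles. First, the framework has functions that PVS-Cert lacks, such as type operators and polymorphic lemmas. Second, $R$ implements proof irrelevance by rewriting pairs to a symbol $\mathsf{pair}^\dagger$ that carries no proof, and every proposition can be proved with this symbol. It is *protected*, so users cannot write it, but it does appear during type checking.

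We prove the converse of the correctness theorem, with bounds. Let $\exp_0(n)=n$ and $\exp_{i+1}(n)=2^{\exp_i(n)}$. The *degree* of a term, defined in Section 3, is the highest order of a function in one of its β-redexes, where the functions available in PVS-Cert count as order 0.

- A framework proof of an encoded statement, without $\mathsf{pair}^\dagger$, of size $n$ and degree at most $d\geq 1$, can be turned into a PVS-Cert proof of depth at most $2\exp_{d-1}(n)$ and size at most $3\exp_d(n)$ (Theorem 9).
- For each fixed $d$, the depth bound is optimal up to a constant factor on $n$, even if any proof of the same statement is allowed. The size bound is optimal in the same sense if the result must be convertible to the decoded input (Theorem 10).

#### Related work

Cousineau and Dowek [6] encoded functional Pure Type Systems and proved completeness for normal terms. Assaf [1] removed the normalisation hypothesis by eliminating only the redexes that are foreign to the source system. His theorem is the closest to ours, and we borrow this strategy and the form of the inverse translation. It covers neither predicate subtypes nor protected symbols, and its proof by reducibility states no bound.

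Felicissimo [8] proves adequacy for a different encoding, with explicit symbols for abstraction and application. The encoding studied here was developed further in Hondet's thesis [10] and incorporated in the theory $\mathcal U$ [4]. We know of no earlier proof of its completeness. The same question is left open for the recent encoding of Lean [5].

Our upper bound adapts the classical elimination of redexes by decreasing degree [13, 2]. The lower bound uses iterated Church numerals, as in Statman [14]. It also uses the stratification of PVS-Cert and the reading of subtypes as predicates, which are found in Gilbert's work [9]. Separating a theory from a conservative extension by the lengths of consistency proofs is a known method, notably for Gödel–Bernays and Zermelo–Fraenkel set theories; see Pudlák [12].

#### Outline

Section 2 recalls PVS-Cert and its encoding. Section 3 defines degrees and a decoding function. Section 4 proves completeness and the upper bounds. Section 5 proves the lower bounds.

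## 2 PVS-Cert and Its Encoding

This section recalls material from [11]. We correct misprints in its figures concerning the sorts of four symbols and the annotation of translated abstractions.

### 2.1 Type Systems Modulo Theory

Terms are sorts, variables, applications $M\,N$, abstractions $\lambda x{:}T,M$, products $(x{:}T)\to U$, and applications $f(\vec M)$ of symbols of fixed arity. The typing rules are those of Pure Type Systems, with two changes.

- The conversion rule uses a given congruence on untyped terms.
- A symbol declared by $\vec x:\vec T\vdash f(\vec x):U$ gives $\Gamma\vdash f(\vec M):U[\vec x:=\vec M]$ whenever $\Gamma$ is well formed and $\Gamma\vdash M_i:T_i[\vec x:=\vec M]$ for all $i$.

We freely use the standard lemmas of weakening, substitution, inversion and correctness of types [3]. The *size* $|M|$ is the number of nodes in the syntax tree of $M$, annotations included. The *depth* $\mathrm{dp}(M)$ is the number of nodes on its longest branch.

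### 2.2 Predicate Subtyping

The system λHOL has axioms $Prop:Type$ and $Type:Kind$. Its product rules are $(Type,Type,Type)$, $(Type,Prop,Prop)$ and $(Prop,Prop,Prop)$. PVS-Cert adds four symbols. For $T:Type$, $P:T\to Prop$, $M:T$, $H:P\,M$ and $N:psub(T,P)$, they are typed by

$$psub(T,P):Type,\qquad pair(T,P,M,H):psub(T,P),$$
$$fst(T,P,N):T,\qquad snd(T,P,N):P\,(fst(T,P,N)).$$

Let $\hookrightarrow$ be the reduction generated by β and by $fst(T,P,pair(T',P',M,H))\hookrightarrow M$. Let $=_{pi}$ be the congruence generated by $pair(T,P,M,H)=pair(T,P,M,H')$. The conversion $\equiv$ of PVS-Cert is generated by both. We write $\vdash$ for typing in PVS-Cert. By [11, Lemma 2]:

- **(P1)** If $M\equiv N$, then $M\hookrightarrow^*M'$ and $N\hookrightarrow^*N'$ for some $M'=_{pi}N'$.
- **(P2)** The relation $\hookrightarrow$ preserves typing.

### 2.3 The Encoding

The framework has the axiom $\mathtt{TYPE}:\mathtt{KIND}$ and the product rules $(\mathtt{TYPE},s,s)$ for both sorts $s$. Its symbols are written in sans serif:

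| Symbol and type | Arguments |
|---|---|
| $\mathsf{Kind},\mathsf{Type},\mathsf{Prop}:\mathtt{TYPE}$ | none |
| $\mathsf{type}:\mathsf{Kind}$ and $\mathsf{prop}:\mathsf{Type}$ | none |
| $\mathsf{El}\,a:\mathtt{TYPE}$ | $a:\mathsf{Type}$ |
| $\mathsf{Prf}\,a:\mathtt{TYPE}$ | $a:\mathsf{Prop}$ |
| $\mathsf{arr}(a,u):\mathsf{Type}$ | $a:\mathsf{Type}$, $u:\mathsf{El}\,a\to\mathsf{Type}$ |
| $\mathsf{all}(a,u):\mathsf{Prop}$ | $a:\mathsf{Type}$, $u:\mathsf{El}\,a\to\mathsf{Prop}$ |
| $\mathsf{imp}(a,u):\mathsf{Prop}$ | $a:\mathsf{Prop}$, $u:\mathsf{Prf}\,a\to\mathsf{Prop}$ |
| $\mathsf{psub}(a,p):\mathsf{Type}$ | $a:\mathsf{Type}$, $p:\mathsf{El}\,a\to\mathsf{Prop}$ |
| $\mathsf{pair}(a,p,m,h):\mathsf{El}\,\mathsf{psub}(a,p)$ | $a,p$ as above, $m:\mathsf{El}\,a$, $h:\mathsf{Prf}(p\,m)$ |
| $\mathsf{fst}(a,p,m):\mathsf{El}\,a$ | $a,p$ as above, $m:\mathsf{El}\,\mathsf{psub}(a,p)$ |
| $\mathsf{snd}(a,p,m):\mathsf{Prf}(p\ \mathsf{fst}(a,p,m))$ | as for $\mathsf{fst}$ |

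The conversion $\equiv_{\lambda\Pi}$ is generated by β, by the two equations of PVS-Cert written with $\mathsf{pair}$ and $\mathsf{fst}$, and by

$$\begin{aligned}
\mathsf{El}\,\mathsf{prop}&=\mathsf{Prop}, & \mathsf{El}\,\mathsf{arr}(a,u)&=(x{:}\mathsf{El}\,a)\to\mathsf{El}(u\,x),\\
\mathsf{Prf}\,\mathsf{all}(a,u)&=(x{:}\mathsf{El}\,a)\to\mathsf{Prf}(u\,x), & \mathsf{Prf}\,\mathsf{imp}(a,u)&=(x{:}\mathsf{Prf}\,a)\to\mathsf{Prf}(u\,x).
\end{aligned}\tag{1}$$

The system $\lambda\Pi/R$ has one more symbol, $\mathsf{pair}^\dagger(a,p,m)$, typed like $\mathsf{pair}$ without its last argument. Its rules are β, the equations (1) oriented from left to right, and

$$\mathsf{pair}(a,p,m,h)\hookrightarrow_R\mathsf{pair}^\dagger(a,p,m),\qquad \mathsf{fst}(a,p,\mathsf{pair}^\dagger(a',p',m))\hookrightarrow_R m.$$

These rules are orthogonal, hence confluent. Products are therefore injective for $\equiv_R$, and β-reduction preserves typing. We write $\vdash_{\lambda\Pi}$ and $\vdash_R$ for the two typing relations. Since $\equiv_{\lambda\Pi}$ is contained in $\equiv_R$ [11, Proposition 10], the first is contained in the second. A term is *†-free* if $\mathsf{pair}^\dagger$ does not occur in it.

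The translation $[M]$ of a well-typed term keeps variables and applications, and replaces each symbol by its namesake. It sends $Prop$ to $\mathsf{prop}$ and $Type$ to $\mathsf{type}$. On binders,

$$[\lambda x{:}T,M]=\lambda x{:}[\![T]\!],[M],\qquad [(x{:}T)\to U]=Q([T],\lambda x{:}[\![T]\!],[U]),$$

where $Q$ is $\mathsf{arr}$, $\mathsf{all}$ or $\mathsf{imp}$ according to the product rule. The type translation $[\![T]\!]$ is $\mathsf{El}[T]$ if $T:Type$ and $\mathsf{Prf}[T]$ if $T:Prop$. Moreover $[\![Type]\!]=\mathsf{Type}$ and $[\![Kind]\!]=\mathsf{Kind}$. Contexts are translated declaration by declaration. The translation commutes with substitution and preserves conversion [11, Lemmas 7 and 8].

**Theorem 1 (Correctness [11, Theorem 9]).** *If $\Gamma$ is well formed, so is $[\![\Gamma]\!]$. If $\Gamma\vdash M:T$, then $[\![\Gamma]\!]\vdash_{\lambda\Pi}[M]:[\![T]\!]$.*

## 3 Decoding λΠ/R Terms Into PVS-Cert Terms

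Normalising with $R$ before decoding would lose the proof, as the next example shows. We will only use selected β-steps.

**Example 2.** Let $i=\lambda x{:}\mathsf{Prop},x$, and let $h:\mathsf{Prf}\,p$. The term $\mathsf{snd}(\mathsf{prop},i,\mathsf{pair}(\mathsf{prop},i,p,h))$ has type $\mathsf{Prf}\,p$. It rewrites to $\mathsf{snd}(\mathsf{prop},i,\mathsf{pair}^\dagger(\mathsf{prop},i,p))$, which has type $\mathsf{Prf}\,p$ for *every* $p$. In particular, completeness fails for terms that are not †-free.

### 3.1 Shapes and Degrees

The *base shapes* are $\mathrm{obj}$, $\mathrm{prf}$, $\mathrm{typ}$, $\mathrm{knd}$ and $\star$. The pairs $(\mathrm{obj},\mathrm{obj})$, $(\mathrm{obj},\mathrm{prf})$ and $(\mathrm{prf},\mathrm{prf})$ are called *native*. They correspond to the three product rules of PVS-Cert. Every other pair of shapes $(\sigma,\rho)$ gives a *compound shape* $\sigma\to\rho$. Put

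$$\sigma\triangleright\rho=\begin{cases}\rho&\text{if }(\sigma,\rho)\text{ is native,}\\ \sigma\to\rho&\text{otherwise.}\end{cases}$$

Let $\mathrm{cod}(\sigma\to\rho)=\rho$, and let $\mathrm{cod}$ fix base shapes. Then $\mathrm{cod}(\sigma\triangleright\rho)=\rho$ in all cases. Base shapes have *rank* 0, and $\mathrm{rk}(\sigma\to\rho)=\max(\mathrm{rk}\,\sigma+1,\mathrm{rk}\,\rho)$. A shape is *starred* if its rightmost base shape is $\star$.

The partial function $\mathrm{sh}$ on framework terms is defined by

$$\mathrm{sh}(\mathtt{TYPE})=\star,\qquad \mathrm{sh}(\mathsf{Kind})=\mathrm{knd},\qquad \mathrm{sh}(\mathsf{Type})=\mathrm{typ},$$
$$\mathrm{sh}(\mathsf{Prop})=\mathrm{sh}(\mathsf{El}\,t)=\mathrm{obj},\qquad \mathrm{sh}(\mathsf{Prf}\,t)=\mathrm{prf},\qquad \mathrm{sh}(\lambda x{:}A,B)=\mathrm{sh}(B\,t)=\mathrm{sh}(B),$$
$$\mathrm{sh}((x{:}A)\to B)=\mathrm{sh}(A)\triangleright\mathrm{sh}(B)\quad\text{if }\mathrm{sh}(A)\text{ is not starred.}$$

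**Lemma 3 (Invariance of shapes).** *If $A$ has a shape, then its substitution instances and its $R$-reducts have the same shape. Hence two $\equiv_R$-convertible terms that both have a shape have the same one, and no term with a shape is convertible to $\mathtt{KIND}$.*

*Proof.* For substitution, use induction on $A$, noting that variables have no shape. For reduction, use induction on $A$ again. A β-step at the root is covered by the claim on substitution. The rules (1) preserve shapes because their products are native. The other rules do not apply at the root of a term with a shape. The last sentence follows by confluence. ∎

An *object context* is a well-formed context in which every declared type has an unstarred shape. Every $[\![\Gamma]\!]$ is one. A term is *regular* if it has a type other than $\mathtt{KIND}$ in an object context. Its *class* is computed as follows:

- $\mathrm{cl}(x)=\mathrm{sh}(A)$ if $x$ is declared or bound with type $A$;
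- $\mathrm{cl}(\lambda x{:}A,t)=\mathrm{sh}(A)\triangleright\mathrm{cl}(t)$ and $\mathrm{cl}(t\,u)=\mathrm{cod}(\mathrm{cl}(t))$;
- a product has class $\star$;
- $\mathrm{cl}(f(\vec t))$ is the shape of the declared output type of $f$.

**Lemma 4 (Classification).** *Let $\Delta\vdash_R t:A$ with $\Delta$ an object context.*

1. *If $A=\mathtt{KIND}$, then $t$ has a starred shape.*
2. *Otherwise $\mathrm{sh}(A)$ is defined and equals $\mathrm{cl}(t)$. If this shape is starred, then $t$ has an unstarred shape.*

*Proof.* By induction on the derivation. The rules for variables, sorts and symbols are checked by inspection.

*Product.* The domain has type $\mathtt{TYPE}$, hence an unstarred shape. The extended context is thus an object context. Apply the induction hypothesis to the codomain, noting that $\sigma\triangleright\rho$ is starred exactly when $\rho$ is.

*Abstraction.* The product has a shape by the first premise. Hence the extended context is an object context, and the induction hypothesis for the body gives the claim.

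*Application.* If $u:(x{:}B)\to C$, then $\mathrm{cl}(u\,v)=\mathrm{cod}(\mathrm{sh}\,B\triangleright\mathrm{sh}\,C)=\mathrm{sh}(C[x:=v])$ by Lemma 3. If this is starred, so is $\mathrm{cl}(u)$. Then $\mathrm{sh}(u\,v)=\mathrm{sh}(u)$ is defined and unstarred.

*Conversion.* The new type is typed by a sort, so it has a shape. By Lemma 3, the old type is not $\mathtt{KIND}$ and has the same shape. ∎

By inversion, the subterms of a regular term are regular. Lemma 4 then has three consequences for regular terms. First, β-reduction preserves classes. Second, $\mathrm{cl}(u)=\mathrm{cl}(v)\triangleright\mathrm{cl}(u\,v)$ for every application. Third, $\mathrm{cl}(v)=\mathrm{sh}(A)$ in every redex $(\lambda x{:}A,b)\,v$.

The *degree* of this redex is the rank of $\mathrm{cl}(\lambda x{:}A,b)$. The degree $\deg t$ of a regular term is the largest degree of its β-redexes, or 0 if it has none. For instance, translations of PVS-Cert terms have degree 0. Instantiating a polymorphic lemma is a redex of degree 1, and passing such a lemma as an argument is a redex of degree at least 2.

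In a context $[\![\Gamma]\!]$ we have $\deg t\le|t|$. Indeed, free variables have base classes, and the shapes of the annotations of $t$ have rank less than $|t|$. By induction, every subterm has a class of rank at most $|t|$.

### 3.2 Lowering the Degree

**Lemma 5.** *Let $t$ be regular with $\deg t\le d$, where $d\ge1$. Then $t$ β-reduces to a term $F(t)$ such that*
$$\deg F(t)<d,\qquad \mathrm{dp}(F(t))\le|t|,\qquad |F(t)|\le2^{|t|}.$$

*Proof.* Let $F$ commute with all term constructors, with one exception. If $F(u)=\lambda x{:}A,b$ has a class of rank $d$, then $F(u\,v)=b[x:=F(v)]$. Clearly $t$ β-reduces to $F(t)$, so the two have the same class.

We prove $\deg F(t)<d$ by induction on $t$, together with:

(∗) If $F(t)$ is an abstraction and $t$ is not, then $\mathrm{rk}\,\mathrm{cl}(t)\le d$.

Reducing an annotation does not change its shape, so only the case $t=u\,v$ needs an argument.

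In the exceptional case, $\mathrm{cl}(u)=\mathrm{cl}(v)\to\mathrm{cl}(t)$ has rank $d$. Thus $\mathrm{rk}\,\mathrm{cl}(v)<d$ and $\mathrm{rk}\,\mathrm{cl}(t)\le d$, which gives (∗). Substituting $F(v)$ for $x$ changes no class. A redex of the result therefore comes from $b$, comes from $F(v)$, or has $F(v)$ as its function. In each case its degree is less than $d$.

Otherwise $F(t)=F(u)\,F(v)$, and (∗) is vacuous. Suppose that $F(u)$ is an abstraction. Its class has rank at most $d$: this follows from $\deg t\le d$ if $u$ is an abstraction, and from (∗) if it is not. The rank is not $d$, so this redex has degree less than $d$.

The two bounds follow by induction on $t$, using
$$\mathrm{dp}(b[x:=w])\le\mathrm{dp}(b)+\mathrm{dp}(w),\qquad |b[x:=w]|\le|b|\cdot|w|.\qquad∎$$

### 3.3 The Decoding Function

We map every framework term $t$, typed or not, to a possibly untyped PVS-Cert term $t^\circ$. The map commutes with variables, applications, abstractions and products. It sends $\mathsf{psub}$, $\mathsf{pair}$, $\mathsf{fst}$ and $\mathsf{snd}$ to their namesakes. Further,

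$$\mathtt{TYPE}^\circ=\mathtt{KIND}^\circ=\mathsf{Kind}^\circ=Kind,\qquad \mathsf{Type}^\circ=\mathsf{type}^\circ=Type,\qquad \mathsf{Prop}^\circ=\mathsf{prop}^\circ=Prop,$$
$$(\mathsf{El}\,t)^\circ=(\mathsf{Prf}\,t)^\circ=t^\circ,\qquad \mathsf{pair}^\dagger(a,p,m)^\circ=pair(a^\circ,p^\circ,m^\circ,Prop).$$

For $Q\in\{\mathsf{arr},\mathsf{all},\mathsf{imp}\}$,

$$Q(a,u)^\circ=\begin{cases}(x{:}a^\circ)\to b^\circ&\text{if }u=\lambda x{:}B,b,\\ (x{:}a^\circ)\to u^\circ\,x&\text{otherwise, with }x\text{ fresh.}\end{cases}$$

The image of $\mathsf{pair}^\dagger$ is ill typed. This is harmless, because it will only occur in conversions, and these are untyped.

**Lemma 6 (Properties of decoding).**

1. $(t[x:=u])^\circ\equiv t^\circ[x:=u^\circ]$.
2. *If $t\equiv_R u$, then $t^\circ\equiv u^\circ$.*
3. $[M]^\circ=M$ *and* $[\![T]\!]^\circ=T$.
4. $\mathrm{dp}(t^\circ)\le2\,\mathrm{dp}(t)$ *and* $|t^\circ|\le3|t|$.

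*Proof.* In both cases of its definition, $Q(a,u)^\circ\equiv(x{:}a^\circ)\to u^\circ x$. This gives item 1 by induction on $t$. It also reduces item 2 to rewrite steps at the root. A β-step is handled by item 1. The two sides of each rule in (1) have convertible images. The rule for $\mathsf{pair}$ becomes an instance of $=_{pi}$, and the rule for $\mathsf{fst}$ becomes an instance of the rule for $fst$. Items 3 and 4 are direct inductions. ∎

We record two elementary facts on conversion. The second is the converse implication asked for in [11, Section 5].

**Proposition 7.** *For $M,N$ typable in $\Gamma$, we have $M\equiv N$ if and only if $[M]\equiv_R[N]$. For †-free $t,u$, we have $t\equiv_R u$ if and only if $t\equiv_{\lambda\Pi}u$.*

*Proof.* The first claim follows from Section 2.3 and Lemma 6. For the nontrivial half of the second, replace each $\mathsf{pair}^\dagger(a,p,m)$ by $\mathsf{pair}(a,p,m,\mathsf{prop})$. This map fixes †-free terms, commutes with substitution, and turns each rule of $R$ into an equation of $\equiv_{\lambda\Pi}$. ∎

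## 4 Completeness of the Encoding

Put $s_{\mathrm{obj}}=Type$, $s_{\mathrm{prf}}=Prop$ and $s_{\mathrm{typ}}=Kind$. If $(\sigma,\rho)$ is native, then $(s_\sigma,s_\rho,s_\rho)$ is a product rule of PVS-Cert.

A well-formed PVS-Cert context $\Gamma$ *matches* an object context $\Delta$ if they declare the same variables and, for $x:T$ in $\Gamma$ and $x:A$ in $\Delta$,
$$\mathrm{sh}(A)\in\{\mathrm{obj},\mathrm{prf},\mathrm{typ}\},\qquad \Gamma\vdash T:s_{\mathrm{sh}(A)},\qquad T\equiv A^\circ.$$

**Lemma 8 (Decoding in degree 0).** *Let $\Gamma$ match $\Delta$, and let $\Delta\vdash_R t:A$, where $t$ is regular, †-free and of degree 0.*

1. *If $\mathrm{cl}(t)=\star$ and $\mathrm{sh}(t)\in\{\mathrm{obj},\mathrm{prf}\}$, then $\Gamma\vdash t^\circ:s_{\mathrm{sh}(t)}$.*
2. *If $\mathrm{cl}(t)\in\{\mathrm{obj},\mathrm{prf},\mathrm{typ}\}$, there is $T\equiv A^\circ$ with $\Gamma\vdash t^\circ:T$ and $\Gamma\vdash T:s_{\mathrm{cl}(t)}$.*

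Neither $A$ nor the derivation is assumed to be †-free.

*Proof.* We first show that, in $\Delta$, a regular term of degree 0 and compound class is an abstraction. Variables, products and symbol applications have base classes. If $u\,v$ has a compound class, so does $u$. By induction $u$ is an abstraction, so $u\,v$ is a redex of positive degree, which is excluded. The same argument shows that the function in an application $u\,v$ of degree 0 has a base class. Hence $(\mathrm{cl}(v),\mathrm{cl}(u\,v))$ is native.

We now prove both items by induction on $|t|$, for all matching contexts, using inversion and Lemma 6. By the conversion rule, item 2 gives $t^\circ$ every well-sorted type convertible to $A^\circ$.

*Item 1.* No variable, abstraction or application of degree 0 has class $\star$. Three cases remain.

- If $t=\mathsf{Prop}$, use $Prop:Type$.
- If $t$ is $\mathsf{El}\,a$ or $\mathsf{Prf}\,a$, item 2 gives $a^\circ:Type$ or $a^\circ:Prop$ respectively.
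- If $t=(x{:}B)\to C$, then $(\mathrm{sh}\,B,\mathrm{sh}\,C)$ is native. By induction $\Gamma\vdash B^\circ:s_{\mathrm{sh}B}$, so $\Gamma,x{:}B^\circ$ matches $\Delta,x{:}B$. Apply the induction hypothesis to $C$, then the product rule.

*Item 2.* We distinguish the forms of $t$.

**Variable or constant.** A variable is handled by the definition of matching. The only possible constant is $\mathsf{prop}$, and $Prop:Type:Kind$.

**Abstraction $\lambda x{:}B,b$.** We have $\Delta,x{:}B\vdash_R b:C$ and $A\equiv_R(x{:}B)\to C$. The pair $(\mathrm{sh}\,B,\mathrm{cl}\,b)$ is native. By item 1, $\Gamma\vdash B^\circ:s_{\mathrm{sh}B}$, so $\Gamma,x{:}B^\circ$ matches $\Delta,x{:}B$. In that context, item 2 gives $b^\circ:U:s_{\mathrm{cl}(b)}$ with $U\equiv C^\circ$. Take $T=(x{:}B^\circ)\to U$.

**Application $u\,v$.** We have $u:(x{:}B)\to C$, $v:B$ and $A\equiv_R C[x:=v]$. By the opening observation, item 2 applies to $u$ and $v$, and $\mathrm{cl}(u)=\mathrm{cl}(t)$. Thus $u^\circ:T_1:s_{\mathrm{cl}(t)}$ with $T_1\equiv(x{:}B^\circ)\to C^\circ$.

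By (P1), $T_1$ reduces to a product $(x{:}U)\to V$ with $U\equiv B^\circ$ and $V\equiv C^\circ$. By (P2), this product has sort $s_{\mathrm{cl}(t)}$. By inversion, $U$ is well sorted and $\Gamma,x{:}U\vdash V:s_{\mathrm{cl}(t)}$, since the last two sorts of each product rule coincide. Conversion gives $u^\circ:(x{:}U)\to V$ and $v^\circ:U$. Take $T=V[x:=v^\circ]$. It has the required sort by substitution, and $T\equiv A^\circ$ by Lemma 6.

**Product code $Q(a,\lambda x{:}B,b)$.** Take $Q=\mathsf{arr}$. By induction $a^\circ:Type$. Injectivity of products gives $B\equiv_R\mathsf{El}\,a$ and $\Delta,x{:}B\vdash_R b:\mathsf{Type}$. Hence $\mathrm{sh}\,B=\mathrm{obj}$ and $B^\circ\equiv a^\circ$, so $\Gamma,x{:}a^\circ$ matches $\Delta,x{:}B$. By induction $b^\circ:Type$ in that context. Therefore $(x{:}a^\circ)\to b^\circ:Type:Kind$. For $\mathsf{all}$ and $\mathsf{imp}$, argue in the same way with the other two product rules.

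**Product code $Q(a,u)$, with $u$ not an abstraction.** The second arguments of $\mathsf{arr}$ and $\mathsf{imp}$ have the compound classes $\mathrm{obj}\to\mathrm{typ}$ and $\mathrm{prf}\to\mathrm{obj}$, so they are abstractions. Hence $Q=\mathsf{all}$ and $\mathrm{cl}(u)=\mathrm{obj}$. By induction $a^\circ:Type$ and $u^\circ:a^\circ\to Prop$. Therefore $(x{:}a^\circ)\to u^\circ x:Prop:Type$.

**Symbols $\mathsf{psub}$, $\mathsf{pair}$, $\mathsf{fst}$, $\mathsf{snd}$.** All arguments have class $\mathrm{typ}$, $\mathrm{obj}$ or $\mathrm{prf}$. The declared types of each symbol decode to those of its namesake. Apply the induction hypothesis to the arguments from left to right. Each expected type is well sorted thanks to the preceding arguments, so the rule for the PVS-Cert symbol applies. The output types have sorts $Kind$, $Type$, $Type$ and $Prop$ respectively, as required. ∎

**Theorem 9 (Completeness).** *Let $\Gamma\vdash T:s$ for a sort $s$. The following are equivalent.*

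1. *$\Gamma\vdash M:T$ for some $M$.*
2. *$[\![\Gamma]\!]\vdash_{\lambda\Pi}t:[\![T]\!]$ for some $t$.*
3. *$[\![\Gamma]\!]\vdash_R t:[\![T]\!]$ for some †-free $t$.*

*Moreover, let $t$ be as in 2 or 3, with $|t|\le n$ and $\deg t\le d$, where $d\ge1$. (One may always take $d=n$.) Then one can compute $M$ such that*
$$\Gamma\vdash M:T,\qquad M\equiv t^\circ,\qquad \mathrm{dp}(M)\le2\exp_{d-1}(n),\qquad |M|\le3\exp_d(n).$$

*Proof.* Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ was noted in Section 2.3.

Assume 3, and apply Lemma 5 with the bounds $d,d-1,\dots,1$ in turn. This gives β-reducts $t=t_0,t_1,\dots,t_d$ with $|t_i|\le\exp_i(n)$. The last one has degree 0, and $\mathrm{dp}(t_d)\le|t_{d-1}|$. It is †-free and has type $[\![T]\!]$, since β-reduction preserves both properties.

By Lemma 6, $\Gamma$ matches $[\![\Gamma]\!]$ and $[\![T]\!]^\circ=T$. Lemma 8 and conversion give $\Gamma\vdash t_d^\circ:T$. Take $M=t_d^\circ$. The remaining claims follow from Lemma 6. ∎

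## 5 Optimality of the Bounds

A different method of decoding might conceivably find much shallower proofs. We show that it cannot.

**Theorem 10 (Lower bounds).** *There are a λHOL context $\Gamma_0$, a constant $c$ and constants $C_d$ such that the following hold for all $d,n\ge1$.*

1. *There are a proposition $P$ of λHOL and a term $t$, both of size at most $C_dn$, with $\deg t\le d$ and $[\![\Gamma_0]\!]\vdash_{\lambda\Pi}t:[\![P]\!]$, such that every PVS-Cert proof $\Gamma_0\vdash M:P$ satisfies*
$$\mathrm{dp}(M)>\tfrac12\,(\exp_{d-1}(n)-c).$$
2. *There is a term $u$ of size at most $C_dn$, with $\deg u\le d$ and $[\![\Gamma_0]\!]\vdash_{\lambda\Pi}u:\mathsf{Type}$, such that $\Gamma_0\vdash M:Type$ and $M\equiv u^\circ$ imply $|M|\ge\exp_d(n)$.*

The proposition $P$ will state the consistency of arithmetic of a very high order. Proving it requires a type of comparable order. The framework can compute such a type, whereas PVS-Cert must write it out.

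### 5.1 Consistency Statements

Let $\mathrm Z_k$ be the following classical first-order theory with equality and sorts $0,\dots,k$. Sort 0 carries $0,S,+,\times$. For $i<k$ there is a ternary predicate, written $r(x,y)$, with $r$ of sort $i+1$ and $x,y$ of sort $i$. The axioms are:

- Peano's axioms, with induction for all formulas;
- extensionality, $(\forall x\,y,\ r(x,y)\Leftrightarrow r'(x,y))\Rightarrow r=r'$;
- comprehension, $\exists r\,\forall x\,y,\ r(x,y)\Leftrightarrow\varphi$, for every formula $\varphi$ in which $r$ is not free.

The theory $\mathrm Z_k$ has a standard model. Let $Con(y)$ be the usual arithmetical formula expressing the consistency of $\mathrm Z_y$. By Gödel's second incompleteness theorem, a consistent theory containing Peano arithmetic does not prove the consistency statement built from a $\Sigma_1$ definition of its axioms [7]. Writing $\bar k=S^k0$, we thus have

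$$\mathrm Z_k\nvdash Con(\bar k).\tag{2}$$

In λHOL we use Leibniz equality and the usual impredicative definitions of the connectives. The finite context $\Gamma_0$ declares $nat:Type$, the operations $0,S,+,\times$, Peano's axioms and excluded middle. Induction is one axiom, quantified over $nat\to Prop$. We regard $Con$ as a term of type $nat\to Prop$.

In the context $\Gamma_0,a:Type$, we define a predicate $Tow_a:nat\to Prop$. The proposition $Tow_a\,k$ says that there exist

$$E:nat\to a\to a\to Prop,\qquad I:nat\to a\to Prop,\qquad G:nat\to a\to a\to a\to Prop$$

with the following properties, where $D_i=\{x\mid E_i\,x\,x\}$.

- **(T1)** For $i\le k$, the relation $E_i$ is symmetric and transitive.
- **(T2)** Each $I\,m$ is an $E_0$-class, and each $E_0$-class is $I\,m$ for exactly one $m$.
- **(T3)** For $i<k$, the map $r\mapsto G_i\,r$ induces a bijection from $D_{i+1}/E_{i+1}$ to the $E_i$-compatible relations. These are the binary relations on $D_i$ that are closed under $E_i$ in both arguments.

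Classes and relations are compared up to logical equivalence, so these conditions are formulas of λHOL.

**Lemma 11.** *There are λHOL proofs*
$$\begin{aligned}
\Gamma_0&\vdash base:Tow_{nat}\,0,\\
\Gamma_0,a:Type&\vdash step:(k{:}nat)\to Tow_a\,k\to Tow_{a\to a\to Prop}\,(S\,k),\\
\Gamma_0,a:Type&\vdash fin:(k{:}nat)\to Tow_a\,k\to Con\,k.
\end{aligned}$$

*Proof.* We reason inside classical higher-order arithmetic, without extensionality or choice.

*Base.* Take equality for $E_0$ and $I$.

*Step.* Let $j\,x=\lambda y\,z,\ y=x$. The map $j$ from $a$ to $a\to a\to Prop$ is injective, as one sees by applying both sides of $j\,x=j\,x'$ to $x,x$. Transport the given relations along $j$. For example, for $i\le k$,
$$E'_i\,u\,v\ :\Leftrightarrow\ \exists x\,y,\ u=j\,x\wedge v=j\,y\wedge E_i\,x\,y.$$
By injectivity, (T1)–(T3) hold up to level $k$. Let $E'_{k+1}$ be logical equivalence restricted to the $E_k$-compatible relations, and put
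$$G'_k\,r\,u\,v\ :\Leftrightarrow\ \exists x\,y,\ u=j\,x\wedge v=j\,y\wedge r\,x\,y.$$
Since $G'_k\,r\,(j\,x)\,(j\,y)\Leftrightarrow r\,x\,y$, the map in (T3) is injective. It is surjective because an $E'_k$-compatible relation $X$ is the image of $\lambda x\,y,\ X\,(j\,x)\,(j\,y)$.

*Consistency.* This is Tarski's consistency proof by a truth definition [15]. The data $E,I,G$ form a structure for the language of $\mathrm Z_k$. Sort $i$ is $D_i$ with equality $E_i$, the arithmetical operations are carried by $I$, and the ternary predicates are the $G_i$.

An assignment is a relation of type $nat\to a\to Prop$ that associates an $E_i$-class with the code of each variable of sort $i\le k$. One exists: use $I\,0$ at sort 0 and the class representing the empty relation at the other sorts.

By induction on $m$, there is a relation of type $nat\to(nat\to a\to Prop)\to Prop$ that satisfies Tarski's clauses for the formulas of $\mathrm Z_k$ with at most $m$ connectives and quantifiers. The same induction shows that any two such relations agree on these formulas, and that they respect logical equivalence of assignments. Quantifying over these relations defines satisfaction for all formulas of $\mathrm Z_k$.

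Each formula defines, through satisfaction, an $E_i$-compatible relation in any two variables of sort $i$. Hence comprehension and extensionality hold by (T3). Peano's axioms hold by (T2) and the axioms of $\Gamma_0$. By induction on derivations, all theorems of $\mathrm Z_k$ are satisfied by all assignments. The formula $0=S\,0$ is not, which proves $Con\,k$. ∎

These are three fixed terms. Their sizes only affect the constants $C_d$.

### 5.2 Short Proofs in λΠ/≡

We iterate $step$ by relating operations on types to operations on numbers. Define framework types $X_i$ and λHOL types $Y_i$ by
$$X_0=\mathsf{Type},\quad X_{i+1}=X_i\to X_i,\qquad Y_0=nat,\quad Y_{i+1}=Y_i\to Y_i.$$
Define framework types $L_i$ with two parameters, of types $X_i$ and $[\![Y_i]\!]$, by
$$\begin{aligned}
L_0(a,k)&=\mathsf{Prf}([Tow_a]\,k),\\
L_{i+1}(f,g)&=(a{:}X_i)\to(k{:}[\![Y_i]\!])\to L_i(a,k)\to L_i(f\,a,g\,k).
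\end{aligned}$$
Parameters are instantiated by substitution. By induction, the shapes of $X_i$ and $L_i$ have rank $i$. The shape of $[\![Y_i]\!]$ is $\mathrm{obj}$.

A *triple of level $i$* is $(f,g,h)$ with $f:X_i$, $g:[\![Y_i]\!]$ and $h:L_i(f,g)$. A triple of level $i+1$ acts on triples of level $i$ by
$$(f,g,h)\cdot(a,k,p)=(f\,a,\ g\,k,\ h\,a\,k\,p).$$
This operation associates to the left. We write $\lambda z$ for abstraction over a triple $z$ of variables, and $q\,e$ for the application of a term $q$ to the three components of $e$.

Let $W_0=0$, $W_1=S$ and $W_{i+2}=\lambda g{:}Y_{i+1},\lambda k{:}Y_i,\ g\,(g\,k)$. Define $e_i=(f_i,[W_i],h_i)$ by
$$\begin{aligned}
f_0&=nat,& h_0&=[base],\\
f_1&=\lambda a{:}\mathsf{Type},[a\to a\to Prop],& h_1&=\lambda a{:}\mathsf{Type},[step],\\
f_{i+2}&=\lambda f{:}X_{i+1},\lambda a{:}X_i,\ f\,(f\,a),& h_{i+2}&=\lambda(f,g,h),\lambda(a,k,p),\ h\,(f\,a)\,(g\,k)\,(h\,a\,k\,p).
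\end{aligned}$$
Each $e_i$ is a triple of level $i$. For $i\le1$, this follows from Lemma 11 and Theorem 1, since translation commutes with substitution. For $i\ge2$, it follows by β-conversion.

Fix $d\ge1$, and put
$$K_n=(W_d^{\,n}\,W_{d-1})\,W_{d-2}\cdots W_0.$$
Here $W^n\,N$ denotes $W(\cdots(W\,N))$ with $n$ occurrences of $W$, and the list $W_{d-2}\cdots W_0$ is empty if $d=1$.

**Lemma 12.** *We have $K_n\equiv\bar k$ for $k=\exp_{d-1}(n)$. There is a term $t_n$ of degree at most $d$, and of size $O(n)$ for fixed $d$, such that $[\![\Gamma_0]\!]\vdash_{\lambda\Pi}t_n:[\![Con\,K_n]\!]$.*

*Proof.* For $d=1$ we have $K_n=S^n0$. For $d\ge2$, induction on $n$ gives $(W_d^{\,n}\,g)\,x\equiv g^{2^n}x$. The first claim follows by induction on $d$.

Let $z=(a,y,p)$ be a triple of variables of level $d-1$. Put
$$\begin{aligned}
q_0&=\lambda z,\ (\lambda a{:}\mathsf{Type},[fin])\,(z\cdot e_{d-2}\cdots e_0),\\
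q_{m+1}&=\lambda z,\ q_m\,(e_d\cdot z).
\end{aligned}$$
By induction on $m$, the term $q_m\,z$ has type
$$\mathsf{Prf}\big([Con]\,(([W_d]^m\,y)\,[W_{d-2}]\cdots[W_0])\big).$$
So $t_n=q_n\,e_{d-1}$ has the required type. The term $q_m$ occurs once in $q_{m+1}$, and the rest of $q_{m+1}$ does not depend on $m$. Hence $|t_n|$ is linear in $n$.

An abstraction inside a translated term has a class of rank at most 1. Every other abstraction in $t_n$ has a class of rank at most $d$, because the shapes of $X_i$ and $L_i$ have rank $i$ and only variables of level less than $d$ are bound. Thus $\deg t_n\le d$. ∎

### 5.3 Long Proofs in PVS-Cert

We now interpret shallow PVS-Cert proofs in models of $\mathrm Z_k$. Their derivations may pass through arbitrarily deep types, so the interpretation must depend only on the depth of the proof term.

Define *types* $T,U\in\mathcal T$ and *objects* $O,P\in\mathcal O$ by
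$$\begin{aligned}
T&::=nat\mid Prop\mid psub(T,P)\mid(x{:}T)\to U,\\
O&::=x\mid O\,O'\mid\lambda x{:}T,O\mid(x{:}T)\to P\mid(h{:}P)\to P'\mid pair(T,P,O,N)\mid fst(T,P,O).
\end{aligned}$$
Here $N$ is an arbitrary term. *Object variables* $x$ are those declared or bound with a type in $\mathcal T$. *Proof variables* $h$ are those declared or bound with a type in $\mathcal O$. The sets $\mathcal T$ and $\mathcal O$ are disjoint. A context is *stratified* if it consists of $nat:Type$ followed by declarations of these two kinds. The context $\Gamma_0$ is stratified.

We erase into the simply typed λ-calculus with base types $\iota,o$ and formula constructors $\top,\wedge,\Rightarrow,\forall$. A type $T$ gives a simple type $\overline T$ and a predicate $T^e$:

| $T$ | $\overline T$ | $T^e$ |
|---|---|---|
| $nat$ | $\iota$ | $\lambda x{:}\iota,\top$ |
| $Prop$ | $o$ | $\lambda x{:}o,\top$ |
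| $psub(U,P)$ | $\overline U$ | $\lambda x{:}\overline U,\ U^ex\wedge P^ex$ |
| $(x{:}U)\to V$ | $\overline U\to\overline V$ | $\lambda f{:}\overline U\to\overline V,\ \forall x{:}\overline U,\ U^ex\Rightarrow V^e(f\,x)$ |

On objects, erasure keeps variables and applications, and
$$(\lambda x{:}T,O)^e=\lambda x{:}\overline T,O^e,\qquad pair(T,P,O,N)^e=fst(T,P,O)^e=O^e,$$
$$((x{:}T)\to P)^e=\forall x{:}\overline T,\ T^ex\Rightarrow P^e,\qquad((h{:}P)\to P')^e=P^e\Rightarrow P'^e.$$

**Lemma 13 (Stratification and erasure).**

1. *Two convertible terms of $\mathcal T\cup\mathcal O\cup\{Type\}\cup\{Kind\}$ lie in the same one of these four sets. Convertible types or objects have β-equal erasures, and convertible types have the same simple type.*
2. *If $\Gamma$ is stratified and $\Gamma\vdash M:A$, then one of the following holds:*
   - *(a) $M=Type$ and $A=Kind$;*
   - *(b) $M\in\mathcal T$, $A=Type$, and $M^e$ has simple type $\overline M\to o$;*
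   - *(c) $M\in\mathcal O$, $A\in\mathcal T$, and $M^e$ has simple type $\overline A$;*
   - *(d) $A\in\mathcal O$.*

*Proof.* Both $\mathcal T$ and $\mathcal O$ are closed under substituting objects for object variables. This operation commutes with erasure and leaves $\overline T$ unchanged. Proof variables occur only inside last arguments of pairs, so substituting for them changes neither membership nor erasure.

It follows that both sets are closed under $\hookrightarrow$ and $=_{pi}$. Each step preserves $\overline T$, and preserves the erasure up to β. Item 1 now follows from (P1).

Item 2 is proved by induction on the derivation. Variables, sorts and symbols are immediate. The three product rules yield the three forms of product in the grammar, and extend the context to a stratified one. An abstraction or application whose product type is in $\mathcal T$ falls under (c). If the product type is in $\mathcal O$, it falls under (d). For applications we use the substitution properties above. For conversion, the new type is typed by a sort, so by induction it is $Type$, a type or an object. We conclude by item 1. ∎

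Let $\Phi(M:A)$ be $A^eM^e$ in case (c) and $A^e$ in case (d). It has simple type $o$, by correctness of types and item 2.

**Lemma 14.** *There is a constant $c$ such that $\Gamma_0\vdash M:Con\,\bar k$ implies $2\,\mathrm{dp}(M)+c>k$.*

*Proof.* The *height* of $\iota$ and $o$ is 0. The height of $\tau\to\tau'$ is one more than the larger of the two heights. Call a simply typed term *low* if the types of its subterms and bound variables have height at most $k$. Low terms are closed under substitution of low terms, hence under β-reduction.

Let $c$ bound all these heights in $Con^e$ and in the formulas $\Phi(v:A)$, where $v:A$ ranges over the object and proof declarations of $\Gamma_0$. Put $\ell=\mathrm{dp}(M)$ and assume $2\ell+c\le k$. We show that every model $\mathfrak M$ of $\mathrm Z_k$ satisfies $Con(\bar k)$. By the completeness theorem of first-order logic, this contradicts (2).

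*Step 1: the types and objects occurring in $M$ have low erasures.* If $T$ is a type occurring in $M$, then $\overline T$ has height at most $\ell$. So every object variable has a simple type of height at most $\ell+c$. By induction on an object subterm $O$, the type of $O^e$ has height at most $\ell+c+\mathrm{dp}(O)\le k$. Every other subterm or bound variable introduced by erasure has type $o$, $\overline T$ or $\overline T\to o$, for some type $T$ occurring in $M$.

*Step 2: low terms have values in $\mathfrak M$.* For $i<k$, sort $i$ embeds definably in sort $i+1$, by sending $x$ to the relation $\{(x,x)\}$. For each simple type $\tau$ of height $i\le k$, we define a definable subset $V_\tau$ of sort $i$. Let $V_\iota$ be sort 0, and let $V_o=\{0,1\}$. If $\tau\to\tau'$ has height $i+1$, embed $V_\tau$ and $V_{\tau'}$ in sort $i$. Then $V_{\tau\to\tau'}$ consists of the elements of sort $i+1$ that are graphs of functions from the first copy to the second.

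By comprehension and extensionality, each function from $V_\tau$ to $V_{\tau'}$ that is definable with parameters has exactly one code in $V_{\tau\to\tau'}$. By induction, each low term therefore has a value, which is a definable function of the values of its variables. The connectives are interpreted classically, and $\forall x{:}\tau$ ranges over $V_\tau$. Values commute with substitution, so β-reduction preserves them.

*Step 3: soundness.* Let $\Gamma$ be $\Gamma_0$ extended by the binders above some subterm of $M$. A *$\Gamma$-valuation* assigns values to the object variables, gives $0,S,+,\times$ their meaning in $\mathfrak M$, and makes $\Phi(v:A)$ true for each object or proof declaration $v:A$ of $\Gamma$. These formulas are low by Step 1.

Say that a formula *holds in $\Gamma$* if its β-normal form is low and is true under all $\Gamma$-valuations. This notion is invariant under β-equality. For low formulas it is just truth under all $\Gamma$-valuations.

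We claim that $\Phi(N:A)$ holds in $\Gamma$ whenever $N$ is a subterm of $M$ with context $\Gamma$, and $\Gamma\vdash N:A$ falls under (c) or (d). The proof is by induction on the derivation. We only use premises whose subject is again a subterm of $M$.

- **Variable.** This is the definition of a $\Gamma$-valuation.
- **Conversion.** By Lemma 13, the formula changes only by β-equality.
- **Product.** Here $A=Prop$, and the formula reduces to $\top$.
- **Abstraction.** Let the body be $N':B$. The formula is β-equal to $\forall x,\ T^ex\Rightarrow\Phi(N':B)$ for a binder $x:T$, and to $P^e\Rightarrow\Phi(N':B)$ for a binder $h:P$. The antecedent is low by Step 1. The induction hypothesis gives the claim.
- **Application $N_1N_2$ to an object.** Let $N_1:(x{:}T)\to B$. The normal form of its formula is low and has the form $\forall x,\ \psi\Rightarrow\chi$. Since $N_2^e$ is low, so are $\psi[x:=N_2^e]$ and $\chi[x:=N_2^e]$. The first is β-equal to $\Phi(N_2:T)$, so it holds. Hence the second holds, and it is β-equal to $\Phi(N_1N_2:B[x:=N_2])$.
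- **Application to a proof.** This is modus ponens, since substituting a proof does not change erasures.
- **Pair.** The formula for $pair(T,P,O,H)$ is β-equal to $T^eO^e\wedge P^eO^e$. The conjuncts are the formulas for $O$ and $H$.
- **Projections.** The formula for $O:psub(T,P)$ is β-equal to $T^eO^e\wedge P^eO^e$. The conjuncts are the formulas for $fst(T,P,O)$ and $snd(T,P,O)$.

*Step 4: conclusion.* If $T$ contains no $psub$, the guard $T^ex$ is always true. The impredicative connectives have their classical meaning on $V_o$. Leibniz equality on $V_\iota$ is equality, because singletons are definable. Hence the erased axioms of $\Gamma_0$ are true in $\mathfrak M$, and a $\Gamma_0$-valuation exists. For the same reasons, the value of $(Con\,\bar k)^e$ is the truth value of $Con(\bar k)$ in $\mathfrak M$. By Step 3, it is true. ∎

*Proof of Theorem 10.* Let $k=\exp_{d-1}(n)$. For item 1, take $P=Con\,K_n$ and $t=t_n$ from Lemma 12. By conversion, a proof of $P$ is also a proof of $Con\,\bar k$, so Lemma 14 applies.

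For item 2, take $u=(f_d^{\,n}\,f_{d-1})\,f_{d-2}\cdots f_0$. It has size $O(n)$ and degree at most $d$. The computation in Lemma 12 shows that $u$ is β-equal to $f_1^{\,k}\,nat$. Thus $u^\circ\equiv U_k$, where $U_0=nat$ and $U_{i+1}=U_i\to U_i\to Prop$. If $\Gamma_0\vdash M:Type$ and $M\equiv U_k$, then $\overline M=\overline{U_k}$ by Lemma 13. This simple type has $2^k$ occurrences of $\iota$, so $|M|\ge2^k=\exp_d(n)$. ∎

**Corollary 15 (Non-elementary speed-up).** *No elementary function of $|P|+|t|$ bounds the size of the shortest PVS-Cert proof of $P$ in $\Gamma_0$, for all $P,t$ with $[\![\Gamma_0]\!]\vdash_{\lambda\Pi}t:[\![P]\!]$. The same holds for λHOL and its encoding.*

*Proof.* Every elementary function is bounded by some $\exp_m$. Apply Theorem 10 with $d=m+2$ and $n$ large. The context, propositions and short proofs use no predicate subtypes, and every λHOL proof is a PVS-Cert proof. ∎

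## Conclusion

The correctness theorem of Hondet and Blanqui extends to an equivalence. A PVS-Cert type is inhabited exactly when its encoding is inhabited by a term without the protected symbol. The proof does not depend on the termination of $R$, which we have not addressed.

For each fixed degree $d\ge1$, the worst-case depth of the shallowest PVS-Cert proof is $\exp_{d-1}(\Theta(n))$, where $n$ is the size of the framework proof. Each additional order of abstraction in the framework thus costs exactly one exponential in depth.

#### Perspectives

When any proof of the statement is accepted, our bounds on *size* are $\exp_{d-1}(\Omega(n))$ and $\exp_d(O(n))$. We do not know the exact growth.

Our results concern the system of [11], with symbols of fixed arity and no η-conversion. Recursive definitions, dependent records and polymorphic axioms would need further arguments. For polymorphic axioms, Lemma 8 would have to allow variables of compound class in the context.
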